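# Guiding Vector Fields Among Slowly Moving Obstacles: The Divergence at the Saddle Decides Between Escape and Capture

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smooth vector field that steers a robot around an obstacle typically has a saddle in front of it. Almost every robot then passes a static obstacle, and one expects the same when obstacles move slowly. We show that this depends on the divergence $\sigma$ of the field at the saddle. We treat smooth reactive laws in any dimension $n\ge2$ whose path-following field advances in a fixed direction, and for which a static obstacle creates one hyperbolic equilibrium and no other bounded complete orbit. If $\sigma<0$ at some obstacle position, and the incoming separatrix moves nondegenerately with the obstacle, then two obstacles in arbitrarily slow, eventually periodic motion can hold an open set of robots forever. One slow obstacle in a bounded region cannot. If $\sigma>0$ on a set of positions that is compact up to symmetries, then almost every robot advances at a linear rate among any number of sufficiently slow and separated obstacles in that set. The composite guiding vector field falls in the first case for a straight path, a small path gain and circular obstacles with a thin mixed area. There, two arbitrarily slow obstacles can capture every robot from any prescribed compact set.

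## I. Introduction

A guiding vector field turns path following into a problem about integral curves, which should approach a desired path and travel along it [2], [3]. If obstacles occlude the path, the field can be modified near each of them. Yao, Lin, Anderson and Cao [1] do so by blending it with a reactive field. They also prove that, when the reactive area contains no singular point of the original field, the blend must have a saddle [1, Lemma 7]. The best outcome is then a single saddle, which attracts a set of measure zero. Similar undesired equilibria occur for potential fields [4], navigation functions [5] and safety filters [6].

Reactive methods are especially attractive when obstacles move. The usual extension adds a term containing the obstacle velocity. Such a term can preserve safety [7], but it is less clear that almost every robot still makes progress. In [1, Remark 9], the static results are carried over by considering one obstacle at a time, since the reactive areas are disjoint. Progress among moving obstacles has been proved for specially designed controllers, including a discontinuous law [8] and the gradient of a density function [9]. On the general side, almost global stability of gradient-like systems survives small disturbances [10], and saddles that stay in place can still be avoided under time-varying dynamics [11]. These results do not cover saddles that move slowly over large distances. To our knowledge, no criterion was available to decide whether a given reactive field tolerates such motion.

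The difficulty is that a robot lingering near a saddle travels with the obstacle. It can be carried upstream, released, and caught by a second obstacle, which then repeats the maneuver. Every such ride stretches the surrounding set of robots exponentially, which suggests that only a null set can be held forever. We show that the obstacles can undo this stretching when the saddle contracts volume, and that they cannot when it expands volume.

*Contributions:* Let $\sigma(p)$ be the divergence at the saddle of an obstacle resting at $p$. All results concern smooth laws whose path-following field advances in a fixed direction (Assumption 1) and which achieve the best static outcome (Assumption 2). The law may use the obstacle velocity in any smooth way.

1) *Capture.* Suppose $\sigma(p)<0$ for some $p$, and the incoming separatrix depends nondegenerately on the obstacle position (Assumption 3). Then two obstacles can create an exponentially stable periodic trajectory (Theorem 2). Their speeds can be arbitrarily small and their separation arbitrarily large. Their motion is fixed in advance and does not react to the robot. Two is the smallest possible number (Proposition 1).

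2) *Escape.* Suppose $\sigma>0$ on a set of positions that is compact up to symmetries, and the reactive areas keep an explicit gap. Then, below a speed that does not depend on the number of obstacles, almost every robot advances at a linear rate, with exponentially small exceptional sets (Theorem 1).

3) *Consequences for standard designs.* For radial repulsion in a uniform flow, the threshold is Coulomb's law of decay. For a straight path, a small path gain and discs with a thin mixed area, the composite field of [1] has $\sigma<0$, and two slow obstacles can capture an entire prescribed compact set of robots (Proposition 2).

Only the borderline case, in which $\sigma\ge0$ and $\sigma$ has a zero, is left undecided.

Several classical ideas enter the proofs. Deducing almost-everywhere behavior from volume growth is the principle behind Rantzer's density functions [12]. In the plane, $\sigma$ is the saddle quantity of homoclinic bifurcation theory [13]. Bonatti, Díaz and Pujals [14] turn volume contraction into sinks by perturbing the derivative along an orbit. Here the law is fixed and only the obstacles can be moved, so a different construction is needed. We also use Ważewski's retraction argument [15] and Melnikov integrals [16]. Trapping in dissipative time-periodic open flows has been observed for inertial particles [17].

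*Paper Structure:* Section II formulates the problem, and Section III studies the saddle. Sections IV and V treat expanding and contracting saddles, respectively. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

### A. Preliminaries and notations

We work in $\mathbb R^n$, $n\ge2$, and smooth means $C^\infty$. The first unit vector is $e_1$, and *upstream* and *downstream* refer to smaller and larger first coordinates. A *line* is a one-dimensional linear subspace, that is, a point of $\mathbb{RP}^{n-1}$. We freely use the stable manifold theorem with parameters, asymptotic phase for exponentially stable closed orbits, and the Poincaré–Bendixson theorem [18].

### B. Desired paths

The desired path $\mathcal P$ is a trajectory of a smooth path-following field $\chi_{\mathcal P}$, called the *nominal field*.

**Assumption 1.** The field $\chi_{\mathcal P}$ and its first two derivatives are bounded, and $e_1\cdot\chi_{\mathcal P}\ge c_0$ for some $c_0>0$.

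Thus the angle between $\chi_{\mathcal P}$ and $e_1$ never exceeds some $\vartheta<\pi/2$. A nominal arc of length $\lambda$ increases $\xi_1$ by at least $\lambda\cos\vartheta$.

### C. Obstacles and reactive laws

An obstacle at position $p$ has the *repulsive area* $p+Q$ and the *reactive ball* $\{|\xi-p|\le r\}$. Here $Q$ is a nonempty compact domain with smooth boundary and connected complement, contained in the open ball of radius $r$. The free space $X(p)$ is the closure of the complement of $p+Q$.

A *reactive law* is a smooth map $\chi(\xi,p,w)\in\mathbb R^n$ that equals $\chi_{\mathcal P}(\xi)$ whenever $|\xi-p|\ge r$. The argument $w$ is the obstacle velocity. We write $\chi^p=\chi(\cdot,p,0)$ for the *frozen field*.

A *$(v,g)$-motion* is a finite or countable family of $C^1$ curves $p_i:[0,\infty)\to\mathbb R^n$ with $|\dot p_i|\le v$ and $|p_i-p_j|\ge2r+g$ for $i\ne j$. The robot obeys

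$$\dot\xi=\chi_{\mathcal P}(\xi)+\sum_i\big(\chi(\xi,p_i,\dot p_i)-\chi_{\mathcal P}(\xi)\big).\tag{1}$$

**Assumption 2** (Best static outcome). For every $p$, the field $\chi^p$ points strictly into $X(p)$ along its boundary. Its only trajectory that is bounded and stays in $X(p)$ for all $t\in\mathbb R$ is a hyperbolic equilibrium $s(p)$.

By the implicit function theorem, $s$ is smooth. The quantity studied in this paper is

$$\sigma(p):=\operatorname{div}\chi^p(s(p)).\tag{2}$$

A set of positions is *uniform* if it has the form $\Omega=\Omega_0+\mathcal T$, where $\Omega_0$ is compact and $\mathcal T$ is a group of translations satisfying $\chi(\xi+\tau,p+\tau,w)=\chi(\xi,p,w)$ for $\tau\in\mathcal T$. Compact sets are uniform. So are closed tubes around a straight or periodic path, if the law shares the symmetry of the path.

On a uniform set, the relative velocity $\chi-w$ still points strictly into $X(p)$ for all sufficiently small $|w|$. We call a speed bound with this property *safe*. Under a safe speed bound, trajectories that start in the free space remain in it. We call these trajectories safe as well.

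### D. Problem formulation

A trajectory *escapes* if $\xi_1(t)\to\infty$. If the obstacles stay in a compact set, an escaping trajectory is eventually nominal, so it follows $\mathcal P$ whenever nominal trajectories do.

**Definition 1.** A law *tolerates slow motion* with gap $g$ if, for every compact $\Omega$, there is a safe speed $v>0$ such that almost all safe trajectories escape under every $(v,g)$-motion in $\Omega$.

**Remark 1.** Assumption 2 plays the role of conditions C.2 and C.3 in [1, Theorem 1]. Escape is stronger than the penetrability required in [1]. The robots captured below leave each reactive ball infinitely often, yet they make no progress along the path.

## III. The Unavoidable Saddle

Assumptions 1 and 2 are in force from now on.

### A. Static obstacles

A nominal arc with both ends in one reactive ball has length at most $2r/\cos\vartheta$. Between two visits to that ball, a trajectory of $\chi^p$ therefore stays within distance $R:=r+2r/\cos\vartheta$ of $p$. In particular, a trajectory that is unbounded in forward time escapes, and one that is unbounded in backward time comes from $\xi_1=-\infty$.

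**Lemma 1** (Incoming separatrix). *The stable manifold of $s(p)$ is one-dimensional. In backward time, one of its branches reaches the repulsive area, and the other stays in $X(p)$ and goes to $\xi_1=-\infty$.*

*Proof.* Let $X_Q$ be the set of points of $X=X(p)$ whose backward orbit meets $\partial X$. Let $X_\infty$ be the set of points whose backward orbit avoids $\partial X$ and is unbounded. These sets are nonempty, disjoint and open in $X$. By Assumption 2, their complement in $X$ is the unstable manifold $W^u$ of $s=s(p)$.

Since $X$ is connected, $W^u$ is not open. Hence $s$ is not a source, and $W^u$ has empty interior. The closures of $X_Q$ and $X_\infty$ therefore cover $X$, and so they meet. A common point lies in $W^u$. Following its backward orbit shows that $s$ lies in both closures.

Take a small adapted neighborhood of $s$, and let $\mathcal S$ be the sphere in which the local stable manifold meets its boundary. There is no homoclinic orbit, so $\mathcal S\subset X_Q\cup X_\infty$. Points of $X_\infty$ tending to $s$ leave the neighborhood in backward time, and their exit points accumulate on $\mathcal S$. A limit point cannot lie in the open set $X_Q$, so $\mathcal S$ meets $X_\infty$. In the same way, $\mathcal S$ meets $X_Q$. Thus the sphere $\mathcal S$ is disconnected, and consists of one point of each set. ∎

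We call the second branch the *incoming separatrix*. It crosses the hyperplane $\xi_1=p_1-2r$ at one point $Y(p)$, which depends smoothly on $p$. Moreover, $|Y(p)-p|\le r+3r/\cos\vartheta$. By Brouwer's theorem, $Y$ maps each hyperplane $\{p_1=h+2r\}$ onto $\{\xi_1=h\}$. The next assumption is needed only for capture.

**Assumption 3.** For every $p$, the restriction of $DY(p)$ to $e_1^\perp$ is injective.

It says that moving the obstacle sideways moves its separatrix. It holds automatically if the law is invariant under all translations.

For several resting obstacles, an *encounter* is a maximal time interval that begins and ends in the same reactive ball and meets no other ball.

**Lemma 2** (Order of encounters). *Suppose the obstacles rest with gaps at least $g>2r\tan\vartheta$. From one encounter to the next, the first coordinate of the obstacle position increases by at least $d_0:=g\cos\vartheta-2r\sin\vartheta>0$.*

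*Proof.* Suppose the robot leaves one ball at $p+r\nu$ and enters the next at $p'+r\nu'$. Then $\nu\cdot\chi_{\mathcal P}\ge0$ at the first point and $\nu'\cdot\chi_{\mathcal P}\le0$ at the second. Hence $\nu_1\ge-\sin\vartheta$ and $\nu_1'\le\sin\vartheta$. The arc between these points increases $\xi_1$ by at least $g\cos\vartheta$. ∎

Among finitely many such obstacles, every safe trajectory therefore escapes or converges to a saddle. So *every frozen configuration with these gaps is deadlock-free outside finitely many curves*, whatever the sign of $\sigma$.

### B. A slowly moving saddle

Let $K$ be a compact convex set of positions. The stable and unstable subspaces at $s(p)$ vary smoothly over the contractible set of positions. Using a Lyapunov inner product on the unstable subspace, we obtain smooth coordinates

$$z=(x,y)=L(p)\,(\xi-s(p))\in\mathbb R\times\mathbb R^{n-1}$$

in which the linearization is $\operatorname{diag}(-\mu(p),\Lambda(p))$. Here $\mu\ge4\kappa$ and $\langle\Lambda y,y\rangle\ge4\kappa|y|^2$ on $K$, for some $\kappa>0$. The *box* $\mathcal N(p)$ is the set $\{|x|\le\eta,\ |y|\le\eta\}$. For small $\eta$, it lies in the interiors of the reactive ball and of $X(p)$.

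**Lemma 3** (Dynamics in the box). *For every sufficiently small $\eta$ there is $v>0$ such that the following hold for one obstacle moving in $K$ with speed at most $v$.*

1) *Trajectories cross the faces $|x|=\eta$ inward, and $\langle y,\dot y\rangle\ge3\kappa\eta^2$ on the face $|y|=\eta$.*

2) *Let $(\delta x,\delta y)$ be a variational solution along a trajectory in the box, or the difference of two such trajectories. The unstable cone $|\delta x|\le|\delta y|$ is forward invariant, and in it $|\delta y|$ grows at exponential rate at least $2\kappa$. The stable cone $|\delta y|\le|\delta x|$ is backward invariant, and in it $|\delta x|$ decays at rate at least $2\kappa$.*

3) *Given $t_f>0$, $|x_0|\le\eta$ and $|y_f|\le\eta$, exactly one trajectory stays in the box on $[0,t_f]$ with $x(0)=x_0$ and $y(t_f)=y_f$. It depends continuously on $y_f$.*

4) *Along this trajectory, the derivative of the flow from $0$ to $t_f$ is*

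$$\Phi=\begin{bmatrix}1&b'^{\top}\\0&I\end{bmatrix}\begin{bmatrix}m&0\\0&N\end{bmatrix}\begin{bmatrix}1&0\\-b&I\end{bmatrix},\qquad |b|,\ |b'|,\ \|N^{-1}\|\le1.\tag{3}$$

5) *Let the obstacle rest at $p$, and let $h>p_1+r$. There is $T_1$ such that every trajectory that reaches the face $|y|=\eta$ after a time at least $T_1$ in the box reaches $\xi_1=h$ within a further, uniformly bounded time.*

*Proof.* In box coordinates, $\dot z=\operatorname{diag}(-\mu,\Lambda)z+\mathcal E$, with $\mathcal E=O(|z|^2+|w|)$ and $D_z\mathcal E=O(|z|+|w|)$. Choose $\eta$, and then $v$, so that $|\mathcal E|\le\kappa\eta$ and $\|D_z\mathcal E\|\le\kappa$ on the box. This gives 1).

In the unstable cone, $\frac d{dt}|\delta y|\ge(4-\sqrt2)\kappa|\delta y|$. In the stable cone, $\frac d{dt}|\delta x|\le-(4-\sqrt2)\kappa|\delta x|$. Both inequalities hold on the common boundary, which proves 2).

For 3), start from $(x_0,y_0)$ and stop at time $t_f$ or on reaching $|y|=\eta$, whichever comes first. By 1), the final value of $y$ depends continuously on $y_0$ and equals $y_0$ when $|y_0|=\eta$. This self-map of the disc is therefore onto. Existence follows for $|y_f|<\eta$, and for $|y_f|=\eta$ by taking limits. Two trajectories with the same $x_0$ satisfy $|\delta y(0)|\le|\delta y(t_f)|$ by 2), which gives uniqueness and continuity.

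For 4), statement 2) shows that $\Phi(0,\zeta)=(b'\cdot N\zeta,N\zeta)$ with $|N\zeta|\ge|\zeta|$ and $|b'|\le1$. It also shows that the preimage of the $x$-axis is spanned by a vector $(1,b)$ with $|b|\le1$. Defining $m$ by $\Phi(1,b)=(m,0)$ gives (3).

For 5), consider a limit of such exit points as the time spent in the box tends to infinity. It differs from $s(p)$, and its whole past lies in the box. By Assumption 2 it escapes, so it crosses $\xi_1=h$ transversally. The claim follows by compactness. ∎

**Proposition 1** (One obstacle is not enough). *For every compact $K$ there is $v>0$ such that almost all safe trajectories escape under every motion of a single obstacle in $K$ with speed at most $v$.*

*Proof.* We may take $K$ convex. A trajectory that does not escape visits the reactive ball at arbitrarily late times. After its first visit, it stays in a compact set that depends only on $K$.

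For small $v$ and large $T$, a safe trajectory that stays in this compact set during $[t-T,t+T]$ is in the box at time $t$. Otherwise, letting $v\to0$ and $T\to\infty$ would produce a bounded complete orbit of some $\chi^p$ in $X(p)$ other than $s(p)$.

Hence each safe trajectory that does not escape stays in the box from some integer time $j$ on. By Lemma 3.2, two such trajectories with the same $x(j)$ coincide. Their states at time $j$ thus form a closed set that meets each disc $x=\mathrm{const}$ at most once. This set has measure zero, and so does its preimage under the flow. ∎

## IV. Expanding Saddles: Escape

The idea is that a robot which fails to advance must spend most of its time near saddles, where its neighborhood gains volume. Write $f$ for the right-hand side of (1).

**Lemma 4** (Volume or progress). *Let $\Omega$ be uniform, let $\sigma>0$ on $\Omega$, and let $g>2r\tan\vartheta$. There are $\sigma_0,a,C>0$ such that, for all resting configurations in $\Omega$ with gaps at least $g$, every safe trajectory satisfies*

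$$\int_0^T\operatorname{div}f\,dt+a\,\big(\xi_1(T)-\xi_1(0)\big)\ge\sigma_0T-C\qquad(T\ge0).\tag{4}$$

*Proof.* Let $\sigma_0=\frac12\min_\Omega\sigma$. We first show that there is $C_1$ with $\int_I\operatorname{div}f\ge\sigma_0|I|-C_1$ for every encounter $I$.

If not, there are encounters with lengths tending to infinity and mean divergence less than $\sigma_0$. After translating by $\mathcal T$ and passing to a subsequence, the obstacle positions converge to some $p\in\Omega_0$. Each encounter stays within distance $R$ of its obstacle. Hence a subsequence of the occupation measures converges to a probability measure that is invariant under $\chi^p$ and has compact support in $X(p)$. By Assumption 2, this measure is the point mass at $s(p)$. Then $\sigma(p)\le\sigma_0$, a contradiction.

Now suppose $[0,T]$ contains $k$ encounters, and let $T'$ be the time spent outside them. Put $D=\xi_1(T)-\xi_1(0)$. Outside encounters, $\dot\xi_1\ge c_0$, and each encounter lowers $\xi_1$ by at most $2r$. With Lemma 2, this gives

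$$k\le1+\frac{D+2r}{d_0},\qquad T'\le\frac{D+2rk}{c_0}.$$

On the other hand,

$$\int_0^T\operatorname{div}f\,dt\ge\sigma_0(T-T')-C_1k-T'\sup|\operatorname{div}\chi_{\mathcal P}|.$$

Substituting the two bounds proves (4). ∎

**Theorem 1** (Escape). *Let Assumptions 1 and 2 hold. Let $\Omega$ be uniform with $\sigma>0$ on $\Omega$, and let $g>2r\tan\vartheta$. There are a safe speed $v>0$ and constants $\beta,\lambda>0$ with the following property. For each bounded set $\mathcal K$ there is $C_{\mathcal K}$ such that, under every $(v,g)$-motion of any number of obstacles in $\Omega$,*

$$\operatorname{Leb}\{\xi(0)\in\mathcal K:\ \xi\text{ is safe and }\xi_1(t)-\xi_1(0)\le\beta t\}\le C_{\mathcal K}e^{-\lambda t}\qquad(t\ge0).$$

*In particular, $\liminf_{t\to\infty}\xi_1(t)/t\ge\beta$ for almost all safe trajectories.*

*Proof.* Fix $T$ with $\sigma_0T-C\ge2$ in (4). On an interval $[t,t+T]$, compare (1) with the system whose obstacles are frozen at their positions at time $t$. At any point, only boundedly many terms of either sum are nonzero, and $\Omega$ is uniform. For small $v$, the two fields therefore differ by $O(v(1+T))$ in the $C^1$ norm, independently of the number of obstacles. By Gronwall's inequality, the left side of (4), evaluated for (1) over this interval, is at least $1$ once $v$ is small enough.

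Let $J(t)$ be the Jacobian determinant of the flow of (1). Summing over consecutive intervals and using Liouville's formula gives

$$\log J(t)+a\big(\xi_1(t)-\xi_1(0)\big)\ge t/T-C'.$$

Put $\beta=1/(2aT)$. On the set in the theorem, $J(t)\ge e^{t/(2T)-C'}$. The flow maps this set injectively into a ball of radius $O(1+t)$. Its measure is therefore $O\big((1+t)^ne^{-t/(2T)}\big)$. The last assertion follows from the Borel–Cantelli lemma at integer times and the boundedness of $f$. ∎

## V. Contracting Saddles: Capture

In this section Assumption 3 also holds, and $\sigma(p_*)<0$ for some $p_*$. We construct the obstacle motion along one reference trajectory. Two obstacles take turns catching it and carrying it back to $p_*$. At each turn, the longest axis of an infinitesimal ellipsoid around it is aligned with the stable direction of the saddle.

Fix $g>0$ and an initial point $\xi^\circ$. Choose $h>\max\{p_{*1}+r+g,\ \xi^\circ_1\}$, and set

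$$\Sigma=\{\xi_1=h\},\qquad\Pi=\{p_1=h+2r\}.$$

Let $\Sigma_0\subset\Sigma$ be a compact set containing the crossings of all nominal trajectories that start at $\xi^\circ$ or in the reactive ball of $p_*$. Let $K$ be the convex hull of $p_*$ and the compact set $\Pi\cap Y^{-1}(\Sigma_0)$.

Choose a parking position $p^\circ$ directly upstream of $p_*$, at distance greater than $2r+g$ from it, with $p_1^\circ<\xi_1^\circ-r$. Let $\Omega$ be a closed ball containing the $(2r+g+1)$-neighborhood of $K\cup\{p^\circ\}$.

Apply Lemma 3 to $K$, with $\eta$ so small that $\operatorname{div}\chi^{p_*}\le\sigma(p_*)/2$ on $\mathcal N(p_*)$. Fix any $v>0$ that is safe on $\Omega$ and small enough for that lemma. All constants below may depend on $v$.

### A. Catching the robot

We first show that a small excursion of the obstacle controls both the position of an approaching robot and a line attached to it.

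**Lemma 5** (Catching). *Let $q\in K\cap\Pi$, and let $\gamma$ be its incoming separatrix, with $\gamma(0)=Y(q)$. There are*

- *a time $\tau$ such that $\gamma(t)$ is interior to $\mathcal N(q)$ for $t\ge\tau-1$,*
- *a neighborhood $\mathcal U_q$ of $(\gamma(0),\mathbb R\dot\gamma(0))$ in $\Sigma\times\mathbb{RP}^{n-1}$, and*
- *a neighborhood $\mathcal V_q$ of $(\gamma(\tau),\mathbb R\dot\gamma(\tau))$ in $\mathcal D_q\times\mathbb{RP}^{n-1}$, where $\mathcal D_q$ is the disc $x=\mathrm{const}$ of the box through $\gamma(\tau)$,*

*with the following property. For all $(\xi,\ell)\in\mathcal U_q$ and $(\xi',\ell')\in\mathcal V_q$, there is a smooth motion $q+\delta p(t)$, with $\delta p$ supported in $(0,\tau-1)$, that takes the robot from $\xi$ to $\xi'$ in a time between $\tau-1$ and $\tau+1$. The derivative of the flow over this time maps $\ell$ to $\ell'$. The motion depends continuously on the data, and $\|\delta p\|_{C^2}\le\min\{v,r/2,1\}$.*

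*Proof.* Let $\Psi(t)$ be an $(n-1)\times n$ matrix solution of

$$\dot\Psi=-\Psi\,D\chi^q(\gamma(t))$$

of full rank with $\Psi\dot\gamma=0$. The variational equation along $\gamma$ has an exponential dichotomy on $[0,\infty)$ whose stable space is $\mathbb R\dot\gamma$. Hence $\Psi$ decays exponentially [16]. Define

$$G(t)=\Psi\,\partial_p\chi-\frac d{dt}\big(\Psi\,\partial_w\chi\big),$$

where the derivatives of $\chi$ are evaluated at $(\gamma(t),q,0)$. This matrix decays exponentially. It vanishes near $t=0$, because $\gamma(0)$ lies outside the reactive ball.

*Step 1: The integral of $G$ has rank $n-1$.* Let $\gamma_p$ be the incoming separatrix for position $p$, with $\gamma_p(0)=Y(p)$. Its derivative $\partial_p\gamma_p$ at $p=q$ is bounded on $[0,\infty)$ and satisfies

$$\frac d{dt}\big(\Psi\,\partial_p\gamma_p\big)=\Psi\,\partial_p\chi.$$

Therefore $\int_0^\infty G\,dt=-\Psi(0)DY(q)$. By Assumption 3, $DY(q)$ maps $e_1^\perp$ onto itself. This hyperplane is complementary to $\ker\Psi(0)=\mathbb R\dot\gamma(0)$, so the rank is $n-1$.

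*Step 2: Surjectivity.* We claim that

$$\delta p\longmapsto\Big(\int G\,\delta p\,dt,\ \int\dot G\,\delta p\,dt\Big)\in\mathbb R^{2(n-1)}\tag{5}$$

is onto on smooth functions with compact support in $(0,\infty)$. Otherwise, $\alpha^\top G+\beta^\top\dot G\equiv0$ for some $(\alpha,\beta)\ne0$. Integration gives $\alpha^\top\int G=0$, so $\alpha=0$. Then $\beta^\top G$ is constant, hence zero, and Step 1 gives $\beta=0$. This is a contradiction.

Choose a finite-dimensional space $\mathcal W$ on which (5) is an isomorphism. Choose $\tau$ so large that its members are supported in $(0,\tau-1)$ and $\gamma(t)$ is interior to the box for $t\ge\tau-1$.

*Step 3: The arrival map.* Since $\dot\gamma$ decays, it lies in the stable cone, so $\gamma$ is transverse to $\mathcal D_q$. For $\delta p\in\mathcal W$ near zero, the point at which the robot crosses $\mathcal D_q$ near time $\tau$, and the transported line at that moment, depend smoothly on $(\xi,\ell,\delta p)$.

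Near $\gamma(\tau)$, choose a first integral $H$ of $\chi^q$ with values in $\mathbb R^{n-1}$ such that $H(\gamma)=0$ and $DH(\gamma(t))=\Psi(t)$. The arrival point is determined by $H$. The arrival line $\mathbb Ru$ has local coordinates $DH\,u/u_x$. Both $H$ and $DH\,u$ are conserved after the excursion ends.

Start a robot at $\gamma(t_0)$, with $t_0$ near zero. By variation of constants and integration by parts, the first variation of $H(\xi(\tau))$ with respect to $\delta p$ is

$$\int G(t+t_0)\,\delta p(t)\,dt.$$

Its value at $t_0=0$ is the variation of the arrival point. Its $t_0$-derivative there is the variation of $DH\,u$ for the initial vector $\dot\gamma(0)$. Up to a nonzero factor in the second component, the $\delta p$-derivative of the arrival map is thus (5). The implicit function theorem completes the proof, after shrinking the neighborhoods. ∎

We take these neighborhoods small enough that the derivatives of the flows in Lemma 5, and their inverses, are uniformly bounded.

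Every point of $\Sigma_0$ equals $Y(q)$ for some $q\in K\cap\Pi$. By compactness, there are a finite set $\mathcal F\subset K\cap\Pi$ and an angle $\theta>0$ with the following property. Each $\xi\in\Sigma_0$ has a position $q(\xi)\in\mathcal F$ such that $(\xi,\ell)\in\mathcal U_{q(\xi)}$ for every line $\ell$ within angle $\theta$ of $\chi_{\mathcal P}(\xi)$.

### B. Carrying and releasing the robot

For $q\in\mathcal F$, the *carrying motion* has three parts. The obstacle rests at $q$ for a time $T_0$. It then moves along the segment to $p_*$, by a fixed smooth motion with speed and acceleration at most $v$. Finally, it rests at $p_*$ for a time $T\ge T_1$, where $T_1$ is given by Lemma 3.5 for $p_*$ and $h$.

For $|y_f|\le\eta$, Lemma 3 gives a trajectory in the box that starts on $\mathcal D_q$ and ends with $y=y_f$. It also gives the line $\mathbb R(1,b)$ of (3) at the initial point. *For large $T_0$, this point and line belong to $\mathcal V_q$, for all $T$ and $y_f$.*

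Indeed, the trajectory and $\gamma(\tau+\cdot)$ start with the same $x$ and stay in the box for time $T_0$. Their initial $y$-coordinates thus differ by at most $2\eta e^{-2\kappa T_0}$. The line stays in the stable cone throughout, so any limit line as $T_0\to\infty$ stays in the stable cone along $\gamma$ forever. Only $\mathbb R\dot\gamma$ does so: two such variational solutions with equal initial $\delta x$ both decay, whereas their difference grows unless it is zero. We fix such a $T_0$.

A *hold* has data $(\xi,\ell,T,y_f)$, where $\xi\in\Sigma_0$ and $\ell$ is within angle $\theta$ of $\chi_{\mathcal P}(\xi)$. Initially the robot is at $\xi$. One obstacle, the *carrier*, rests at $q=q(\xi)$, and the other rests at $p_*$ or $p^\circ$. There are three stages.

1) *Catch.* By Lemma 5, the carrier steers $(\xi,\ell)$ to the point and line just described.

2) *Carry.* The carrier performs the carrying motion, and the robot ends with $y=y_f$.

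3) *Release.* If $|y_f|=\eta$, both obstacles rest until the robot reaches a point $\xi^+\in\Sigma_0$. By Lemma 3.5, this takes bounded time.

The other obstacle moves only in Stage 2. During the rest of length $T_0$, it goes straight to $p^\circ$. During the rest of length $T$, it goes to $q(\xi^+)$ along a path in $\Omega$ that keeps distance at least $2r+g$ from $p_*$. Only finitely many such moves are needed. After enlarging $T_0$ and $T_1$, they can all be made smoothly with speed and acceleration at most $v$.

The gap between the obstacles is always at least $g$. The other obstacle never affects the reference robot or its close neighbors. In Stage 1 the robot has $\xi_1\ge h$, in Stage 2 it is inside the carrier's reactive ball, and in Stage 3 it has $\xi_1\le h$. After the release, a new hold can begin with the roles exchanged.

**Lemma 6** (Rounds). *There is $C\ge1$ such that, for every $T\ge T_1$, every $\xi\in\Sigma_0$ and every line $\ell$, at most two holds take the robot from $\xi$ back to $\Sigma_0$ in time at most $T+C$. The derivative of the flow over these holds is*

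$$M=P_2\operatorname{diag}(m,N)P_1,\tag{6}$$

*where $P_1\ell$ is the first coordinate axis and*

$$\|P_1\|,\|P_2\|\le C,\qquad\|N^{-1}\|\le1,\qquad|m\det N|\le Ce^{\sigma(p_*)T/2}.$$

*Proof.* *Case 1: $\ell$ is within angle $\theta$ of $\chi_{\mathcal P}(\xi)$.* Use one hold with data $(\xi,\ell,T,y_f)$, for any $|y_f|=\eta$. Stages 1 and 3 have uniformly bounded derivatives, and Stage 1 maps $\ell$ to $\mathbb R(1,b)$. Thus (3) gives (6). Moreover, $m\det N=\det\Phi$, which Liouville's formula bounds as stated.

*Case 2: $\ell=\mathbb Ru$ makes an angle greater than $\theta$ with $\chi_{\mathcal P}(\xi)$.* We find a preliminary hold, of duration independent of $T$, that leads to Case 1. Its derivative is then absorbed into $P_1$.

Consider the holds with data $(\xi,\mathbb R\chi_{\mathcal P}(\xi),T_2,y_f)$, where $T_2\ge T_1$ is to be chosen and $|y_f|\le\eta$. Let $u(t)$ be the transported vector, in box coordinates. The catch maps the flow line to $\mathbb R(1,b)$ with bounded distortion. At the start of Stage 2, therefore,

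$$u=\alpha(1,b)+(0,\zeta),\qquad\zeta\ne0,\quad|\alpha|\le C_\theta|\zeta|.$$

The first summand stays in the stable cone, and the second stays in the unstable cone. At the end $t_f$ of Stage 2, the $y$-component of $u$ is $N\zeta$. By Lemma 3.2,

$$|u(t)|\le C_\theta'\,|N\zeta|\quad\text{throughout Stage 2}.\tag{7}$$

The map $y_f\mapsto N\zeta$ is continuous and nowhere zero on the closed disc. Its restriction to the boundary sphere is thus null-homotopic in $\mathbb R^{n-1}\setminus\{0\}$. By Lemma 3.1, the map $y_f\mapsto\dot y(t_f)$ on that sphere is homotopic to the inclusion, which is not null-homotopic. If the two vectors were never parallel, linear interpolation would give a homotopy between these maps. Hence there are $|y_f|=\eta$ and a scalar $\lambda$ with

$$\dot y(t_f)=\lambda N\zeta.$$

During the final rest, the system is autonomous, so $d(t)=\dot z(t)-\lambda u(t)$ is a variational solution. By (7), it is bounded independently of $T_2$. Its $y$-component vanishes at $t_f$. Lemma 3.2 then gives $|d(t_f)|=O(e^{-2\kappa T_2})$, whereas $|\dot z(t_f)|\ge3\kappa\eta$.

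The line $\mathbb Ru(t_f)$ is therefore within angle $O(e^{-2\kappa T_2})$ of the flow direction. The release is autonomous and has bounded duration, so the same estimate holds at $\xi^+$. For one sufficiently large $T_2$, independent of $\xi$ and $\ell$, this angle is less than $\theta$. ∎

### C. From volume contraction to contraction

A round contracts one direction and may expand all the others. The next lemma shows that always contracting the longest direction is enough. Let $s_1(B)\ge\dots\ge s_n(B)$ be the singular values of a matrix $B$, and let $\mathbb B$ be the unit ball.

**Lemma 7** (Contracting the longest axis). *Given $C\ge1$, choose $\omega\in(0,1)$ with*

$$\log(\sqrt2\,C^2)+\tfrac1n\log\omega<0.$$

*For every $\bar\Delta\ge0$, there are $\varepsilon>0$ and $\varrho<1$ such that $V(B):=\sum_is_i(B)^\varepsilon$ has the following property. Let $B$ be invertible, and let $M$ be an invertible matrix of the form (6) with*

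$$\|P_1\|,\|P_2\|\le C,\quad\|N^{-1}\|\le1,\quad|\det N|\le e^{\bar\Delta},\quad|m\det N|\le\omega.$$

*If $P_1$ maps a longest axis of $B\mathbb B$ into the first coordinate axis, then $V(MB)\le\varrho V(B)$.*

*Proof.* Write $s_i=s_i(B)$, and let $u$ span the chosen longest axis. Let $\pi$ be the projection onto the last $n-1$ coordinates. Since $\pi P_1u=0$, the ellipsoid $E=\pi P_1B\mathbb B$ is the image of $B\mathbb B\cap u^\perp$ under $\pi P_1$. Its ordered semiaxes $a_2,\dots,a_n$ thus satisfy $a_i\le Cs_i$. Moreover,

$$P_1B\mathbb B\subset[-Cs_1,Cs_1]\times E.$$

Because $\|N^{-1}\|\le1$, the ordered semiaxes of $NE$ are $e^{\Delta_i}a_i$, where $\Delta_i\ge0$ and

$$\sum_i\Delta_i=\Delta:=\log|\det N|\le\bar\Delta.$$

Consequently, $\operatorname{diag}(m,N)P_1B\mathbb B$ lies in an ellipsoid with semiaxes $\sqrt2\,C|m|s_1$ and $\sqrt2\,e^{\Delta_i}a_i$. Ordered semiaxes are monotone under inclusion. Using $s_i\le s_1$ and $\sum_i(e^{\varepsilon\Delta_i}-1)\le e^{\varepsilon\Delta}-1$, we obtain

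$$V(MB)\le(\sqrt2\,C^2)^\varepsilon\Big[V(B)+s_1^\varepsilon\big(|m|^\varepsilon+e^{\varepsilon\Delta}-2\big)\Big].$$

Since $|m|\le\omega e^{-\Delta}$, the expression in the last parentheses is at most $\varepsilon\log\omega+O(\varepsilon^2)$, uniformly in $\Delta\le\bar\Delta$. This bound is negative for small $\varepsilon$, and $s_1^\varepsilon\ge V(B)/n$. Hence

$$\frac{V(MB)}{V(B)}\le1+\varepsilon\Big(\log(\sqrt2\,C^2)+\tfrac1n\log\omega\Big)+O(\varepsilon^2),$$

which is less than $1$ for small $\varepsilon$. ∎

### D. The capture theorem

**Theorem 2** (Capture). *Let Assumptions 1–3 hold, and let $\sigma(p_*)<0$ for some $p_*$. For every $g>0$ and $\xi^\circ\in\mathbb R^n$, there is a compact set $\Omega$ with the following property. For every $v>0$, there is a smooth $(v,g)$-motion of two obstacles in $\Omega$, with accelerations at most $v$, such that:*

1) *the motion is periodic after a finite time;*

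2) *under this periodic motion, (1) has an exponentially stable periodic trajectory;*

3) *all trajectories starting in a neighborhood of $\xi^\circ$ are safe and converge to that periodic trajectory.*

*Proof.* Use the set $\Omega$ defined above, which does not depend on $v$. It suffices to consider small $v$.

*Step 1: Contracting blocks.* Take $C$ from Lemma 6 and $\omega$ from Lemma 7. Since $\sigma(p_*)<0$, we can fix $T\ge T_1$ with $Ce^{\sigma(p_*)T/2}\le\omega$. With $T$ fixed, $|\det N|$ is uniformly bounded over all rounds. Lemma 7 thus supplies $\varepsilon$ and $\varrho$.

Starting anywhere in $\Sigma_0$, perform successive rounds. In each round, let $\ell$ be a longest axis of $B\mathbb B$, where $B$ is the derivative accumulated so far. After $j$ rounds, $\|B\|^\varepsilon\le n\varrho^j$. Hence a fixed number of rounds gives $\|B\|\le1/4$. Call this sequence a *block*.

*Step 2: An infinite sequence of blocks.* Let $\xi^0$ be the point where the nominal trajectory from $\xi^\circ$ reaches $\Sigma$. Until the robot arrives there, let the obstacles rest at $p^\circ$ and $q(\xi^0)$. Then perform blocks indefinitely, starting each with $B=I$.

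Let $\xi^k\in\Sigma_0$ be the starting point of block $k$. Let $F_k$ be the flow map of (1) over that block, with the obstacle motion now fixed as a function of time. Then

$$F_k(\xi^k)=\xi^{k+1},\qquad\|DF_k(\xi^k)\|\le1/4.$$

The blocks have uniformly bounded durations, so the second derivatives of the $F_k$ are uniformly bounded. Thus, for some $\rho>0$ independent of $k$, the map $F_k$ is $\frac12$-Lipschitz on the closed ball $\mathcal B_k$ of radius $\rho$ about $\xi^k$. It maps this ball into the ball of radius $\rho/2$ about $\xi^{k+1}$.

*Step 3: Closing the motion.* At the start of each block after the first, both obstacles are at rest, one at $p_*$ and the other in $\mathcal F$. There are only finitely many such labeled configurations, and $\Sigma_0$ is compact. Hence there are $j<k$ with the same configuration and $|\xi^k-\xi^j|\le\rho/2$.

From the start of block $j$ on, repeat the obstacle motion of blocks $j,\dots,k-1$ periodically. The resulting motion is smooth. Its period map $F_{k-1}\circ\dots\circ F_j$ is a contraction of $\mathcal B_j$ into itself, and its fixed point gives an exponentially stable periodic trajectory. A neighborhood of $\xi^\circ$ is carried into $\mathcal B_j$ by the start of block $j$. These trajectories start in the free space, and they remain there because $v$ is safe. ∎

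Theorems 1 and 2 together give the criterion.

**Corollary 1** (Criterion). *Let Assumptions 1–3 hold, and let $g>2r\tan\vartheta$. The law tolerates slow motion if $\sigma>0$ everywhere. It does not if $\sigma<0$ somewhere.*

The open set in Theorem 2 may be small. However, an attracting path funnels distant robots into it.

**Corollary 2** (Capture of a compact set). *In addition to the hypotheses of Theorem 2, suppose that:*

- *the law and $\mathcal P$ are invariant under translation by $\tau_0e_1$ for some $\tau_0>0$;*
- *in the quotient by this translation, $\mathcal P$ is an exponentially stable closed orbit of $\chi_{\mathcal P}$;*
- *the matrix $B_p:=\partial_w\chi(s(p),p,0)-Ds(p)$ is invertible for every $p$.*

*Let $\mathcal K$ be any compact subset of the basin of $\mathcal P$, and let $v,g>0$. There is an eventually periodic $(v,g)$-motion of two obstacles under which all trajectories starting in $\mathcal K$ are safe and converge to one periodic trajectory.*

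*Proof.* Choose $q$ with $Y(q)\in\mathcal P$. Consider a robot at $s(q)$ and an excursion $q+\delta p$ supported in $(0,1)$. With $A=D\chi^q(s(q))$, the deviation $\xi-s(p)$ has the linearized equation $\dot z=Az+B_q\,\delta\dot p$. Hence

$$z(1)=\int_0^1e^{A(1-t)}AB_q\,\delta p(t)\,dt,$$

and this map is onto. An arbitrarily small excursion can therefore move the robot slightly off the local stable manifold. By Lemma 3.5, the robot then reaches a point $\xi^\circ$ with $\xi_1^\circ>q_1+r$.

Apply the construction of Theorem 2 from this point, also requiring $h>q_1+r+g$ and $q\in\Omega$. The second obstacle waits at its first catch position from the beginning. The first obstacle goes straight from $q$ to $p^\circ$ during the first carry. We obtain a motion that captures a neighborhood $\mathcal O$ of $s(q)$.

Any compact subset $\Gamma$ of $\mathcal P\cap\{\xi_1<q_1-r\}$ lies on the incoming separatrix. If the obstacles first rest for long enough, a neighborhood of $\Gamma$ is carried into $\mathcal O$. This neighborhood is then captured as well.

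Finally, let $\phi_t$ be the nominal flow, and let $t_0$ be the time it needs to advance by $\tau_0e_1$ along $\mathcal P$. By asymptotic phase, $\phi_{jt_0}(\xi)-j\tau_0e_1$ converges uniformly on $\mathcal K$ to a continuous map into $\mathcal P$. Take $\Gamma$ to be the image of this map, shifted upstream by enough periods. For large $j$, the set $\phi_{jt_0}(\mathcal K)$ lies in a translate of the captured neighborhood of $\Gamma$ by a multiple of $\tau_0e_1$. Translate the obstacle motion by the same vector and delay it by $jt_0$. Before that time, all the robots are upstream of both reactive balls, so they follow the nominal flow. ∎

**Remark 2** (Persistence). Suppose a law satisfying Assumptions 1–3 is perturbed slightly in $C^2$, uniformly in $p$. Suppose also that the original law is invariant under all translations, or that the perturbation has compact support in $p$. Bounded complete orbits stay within a fixed distance of $p$. By compactness, those of the perturbed field lie near $s(p)$, where only the continued equilibrium stays forever. The maps $s$ and $Y$ change little in $C^1$. Thus Assumptions 2 and 3, and a strict sign of $\sigma$, persist.

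In particular, if $\sigma(p_*)=0$, we may subtract a small positive multiple of $\xi-s(p)$, cut off near $(s(p_*),p_*)$. The new law satisfies the assumptions and has $\sigma(p_*)<0$. Tolerance of slow motion is therefore never robust in the undecided case.

## VI. Examples

We write $\rho=|\xi-p|$ and $e=(\xi-p)/\rho$. Values of the laws deep inside the repulsive area are irrelevant and may be smoothed.

### A. Radial repulsion in any dimension

Let $Q$ be the ball of radius $r_0$, and let

$$\chi=e_1+F(\rho)\,e.$$

Here $F$ is smooth and nonincreasing, $F(r_0)>1$, and $F=0$ for $\rho\ge r$. Assume $F'(\rho_s)<0$ at the radius $\rho_s$ where $F=1$.

This is a gradient field with the single equilibrium $p-\rho_se_1$. Its eigenvalues are $F'(\rho_s)$ and $1/\rho_s$, the latter with multiplicity $n-1$. Assumptions 1–3 hold with $\vartheta=0$, and

$$\sigma=\rho^{1-n}\frac d{d\rho}\big(\rho^{n-1}F\big)\Big|_{\rho=\rho_s}.$$

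The law thus tolerates slow motion if, at the stagnation radius, the repulsion decays more slowly than Coulomb's law $\rho^{1-n}$. It does not if the repulsion decays faster. Both cases occur, and only the slope of $F$ at one radius matters.

### B. The composite guiding vector field

Let $n=2$ and $\mathcal P=\{\xi_2=0\}$, with

$$\chi_{\mathcal P}=e_1-k\,\psi(\xi_2)\,e_2.$$

Here $\psi$ is smooth, nondecreasing, equal to the identity on a large interval around zero, and constant near $\pm\infty$. Take the obstacle function $\varphi=\rho^2-1$, with reactive boundary $\varphi=0$ and repulsive boundary $\varphi=c$.

The field for moving obstacles in [1, Remark 9], with the bump functions of [1, Section VI] moving with the obstacle, is

$$\chi=S\,\chi_{\mathcal P}+Z\,\big(a(\rho)\,e+2\rho\,Ee+(e\cdot w)\,e\big),\qquad a(\rho)=(1-\rho^2)\Big(2k_r\rho+\frac l{2\rho}\Big).\tag{8}$$

Here $E$ is the rotation by $90^\circ$, the gains $k_r,l,l_1,l_2$ are positive, and $S+Z=1$. We have $S=0$ for $\varphi\le c$ and $Z=0$ for $\varphi\ge0$. In the mixed area $c<\varphi<0$,

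$$\frac ZS=\exp\Big(\frac{l_2}{\varphi}+\frac{l_1}{\varphi-c}\Big).$$

**Proposition 2.** *Let $-\frac12\le c<0$ and $l_1+l_2\ge c^2$. For all $k_r,l>0$ and all sufficiently small $k>0$, the law (8) satisfies Assumptions 1–3 and has $\sigma<0$ everywhere. For every compact $\mathcal K\subset\mathbb R^2$ and all $v,g>0$, an eventually periodic $(v,g)$-motion of two obstacles captures every trajectory starting in $\mathcal K$.*

*Proof.* First let $k=0$ and $w=0$. The field points outward on the repulsive boundary because $a>0$ there. In the mixed area,

$$\chi/S=e_1+W,\qquad W=\frac ZS\,(a\,e+2\rho\,Ee).$$

The field $W$ commutes with rotations. Computing in the frame $(e,Ee)$ gives

$$\det DW=\frac{|W|}{\rho}\,\frac{d|W|}{d\rho},\qquad\operatorname{div}W=\frac1\rho\,\frac d{d\rho}\Big(\rho\,a\,\frac ZS\Big).$$

Put $u=\rho^2\in(\frac12,1)$. Then

$$\frac d{du}\log\frac ZS<-\frac{l_1+l_2}{c^2}\le-1.$$

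Since $a/\rho$ decreases, $\frac d{du}\log\sqrt{a^2+4\rho^2}\le\frac1{2u}\le1$. Hence $|W|$ decreases from $\infty$ to $0$ with negative derivative. There is exactly one point where $W=-e_1$, and it is a hyperbolic saddle.

Next, $\rho a=(1-u)(2k_ru+l/2)$, so

$$\frac d{du}\log(\rho a)\le-\frac1{1-u}+\frac1u\le0.$$

Therefore $\operatorname{div}(\chi/S)<0$ throughout the mixed area. At the saddle, this gives $\sigma<0$.

Every bounded complete orbit in the free space lies in the mixed area. If there were one other than the saddle, the Poincaré–Bendixson theorem would give a closed orbit or a homoclinic loop. If this curve does not surround the obstacle, the flux of $\chi/S$ out of its interior is zero. If it does, the flux out of the region between the curve and the unit circle is zero, because $\chi/S=e_1$ on that circle. Both alternatives contradict the negative divergence. Thus Assumption 2 holds.

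Assumption 3 follows from translation invariance. Also, $B_p=Z\,ee^\top-I$ is invertible, since $0<Z<1$ at the saddle.

By Remark 2, all these properties persist for small $k>0$. The path then attracts every nominal trajectory and is exponentially stable, so Corollary 2 applies. ∎

## VII. Conclusion and Future Work

We considered smooth reactive laws whose nominal field advances in a fixed direction and which create a single saddle per static obstacle. Under the gap and nondegeneracy conditions stated above, the sign of the divergence at that saddle decides whether almost global progress survives slow obstacle motion. A positive sign gives linear progress among any number of obstacles. A negative sign lets two arbitrarily slow obstacles create an attractor, although every frozen configuration is almost globally deadlock-free. The criterion requires only one linearization for each obstacle position.

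Several questions remain open. 1) We have not decided the case in which $\sigma\ge0$ has a zero. 2) Closed paths, laws with several equilibria per obstacle, and nonsmooth safety filters are outside our assumptions. 3) We give no numerical value for the speed in Theorem 1, and no lower bound on the disturbance that the attractor in Theorem 2 can withstand. Such bounds would show at which obstacle speeds capture matters for a noisy robot.
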